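\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\e}{\mathrm{e}}
\newcommand{\sW}{\mathscr{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Cent}{\mathcal{C}^{\mathrm{ent}}_{\sW}}
\newcommand{\Cea}{\mathcal{C}^{\mathrm{ea}}_{\sW}}
\newcommand{\Clay}{\mathcal{C}^{\mathrm{lay}}_{\sW}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

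\begin{document}

\title[Strong converse bounds with entanglement assistance]{Strong Converse Bounds for Degraded Quantum Broadcast Channels with Entanglement Assistance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cheng, Datta and Rouz\'e proved that the Yard--Hayden--Devetak region of a classical-quantum degraded broadcast channel is a strong converse bound for unassisted codes under the maximal error criterion. We prove that the same region is an exponential strong converse bound under the average error criterion, even if the three parties share an arbitrary finite-dimensional entangled state. Our second-order coefficient grows as the logarithm of the output dimension instead of its square root, and this order is optimal. With channel-dependent constants, the converse extends to all finite-dimensional degraded broadcast channels with quantum input. The region is the exact threshold for layered codes, in which the two messages are decoded successively using one entangled register. For separate receivers it is exact when the stronger receiver sees the classical input. It is also exact for a family of classical channels on which entanglement multiplies the weaker receiver's rate, at a fixed rate for the stronger one, by an unbounded factor. The main tool is a second-order bound on the norm of a projector on Schatten classes.
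\end{abstract}

\maketitle

\section{Introduction}

In a broadcast channel \cite{Cov72}, a sender, Alice, addresses two receivers, Bob and Charlie, through a single input. The channel is \emph{degraded} if Charlie's output can be simulated from Bob's. For a classical degraded broadcast channel (DBC) with input $X$ and outputs $B,C$, the capacity region \cite{Ber73,Gal74} consists of the rate pairs satisfying
\begin{equation}\label{eq:classical}
R_B\le I(X;B|U),\qquad R_C\le I(U;C)
\end{equation}
for some joint distribution of $X$ and an auxiliary variable $U$. Outside this region the probability of error tends to one. This \emph{strong converse} is due to Ahlswede, G\'acs and K\"orner \cite{AGK76}. Oohama \cite{Ooh15} gave an explicit exponent, and Liu, van Handel and Verd\'u \cite{LHV18} gave a correction of order $n^{-1/2}$ at blocklength $n$.

For a classical-quantum (c-q) DBC, whose outputs are quantum systems, Yard, Hayden and Devetak \cite{YHD11} showed that \eqref{eq:classical} is achievable with a classical $U$ and is an outer bound with a \emph{quantum} $U$. We denote the latter region by $\Cent$. The work closest to ours is that of Cheng, Datta and Rouz\'e \cite{CDR19}. They proved that every unassisted code with maximal error $\eps$ satisfies \eqref{eq:classical} for a quantum $U$, up to the additive terms
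\begin{equation}\label{eq:CDR}
2\sqrt{d}\,\sqrt{\frac{\ell}{n}}+\frac{\ell}{n},\qquad \ell:=\log\frac1{1-\eps},
\end{equation}
where $d$ is the dimension of the output concerned. Their theorem does not identify codes for which $\Cent$ is the true threshold.

In this paper we extend the converse to entanglement-assisted codes, to the average error, and to quantum inputs. For c-q channels we also reduce the order of the coefficient in \eqref{eq:CDR} from $\sqrt d$ to $\log d$. The class of codes that we cover is large enough to attain all of $\Cent$, so for this class the region cannot be reduced for any DBC.

For a single receiver, the entanglement-assisted strong converse is known \cite{BDHSW14,GW15}. Unassisted strong converses were recently proved for the quantum capacity of degradable channels \cite{Kon26}, and then for the classical and quantum capacities of all finite-dimensional point-to-point channels \cite{CT26,BT26}. For broadcast channels with entanglement between the sender and each receiver, Dupuis, Hayden and Li \cite{DHL10} obtained an inner bound and a regularized weak converse. Entanglement between the receivers alone does not enlarge the capacity region \cite{PDB21}. Yao and Jafar determined the region of classical broadcast channels with non-signaling assistance \cite{YJ26b}, and noted in \cite{YJ26a} that no gain from entanglement had been found for such channels.

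\textbf{Organization of the paper:} Section~\ref{sec:notation} fixes the tools and the coding problems, and Section~\ref{sec:main} summarizes the results. Section~\ref{sec:fano} proves a Fano-type inequality for both receivers at once. Section~\ref{sec:sc} deduces the strong converse bounds, and Section~\ref{sec:tight} treats their tightness. Two estimates are deferred to the appendices.

\section{Notations and Definitions}\label{sec:notation}

All Hilbert spaces are finite-dimensional, and $d_Z$ is the dimension of a system $Z$. Logarithms are natural unless bits are specified. We write $H$ for the von Neumann entropy and $I$ for the (conditional) mutual information. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm. For sequences indexed by $N$, both $x_N\gtrsim y_N$ and $y_N\lesssim x_N$ mean $x_N\ge \e^{-o(N)}y_N$.

For a vector $\xi$ in a bipartite space, $\|\xi\|_q$ is the $q$-norm of its Schmidt coefficients, that is, the Schatten norm of $\xi$ viewed as a matrix. The induced norm on operators is $\|\cdot\|_{q\to q}$. The next lemma is proved in Appendix~\ref{app:proj}. Its point is that the first exponent is quadratic in $\theta$.

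\begin{lemm}[Projectors on Schatten classes]\label{lem:proj}
Let $d\ge1$, $\kappa=\log(3d)$, $0<\theta\le 1/(8\kappa)$ and $q=2/(1+\theta)$. Let $P$ be an orthogonal projector and $L$ a Hermitian operator on a bipartite space, each a sum of at most $d^2$ product operators. Then, for real $t$,
\[
\|P\|_{q\to q}\le \e^{2.85\,\theta^2\kappa^2},\qquad
\|\e^{\mathrm{i}tL}\|_{q\to q}\le \e^{\theta d\|L\|\,|t|}.
\]
\end{lemm}

We also need Schur--Weyl duality. The symmetric group permutes $N$ copies of a system $Z$. Let $\Lambda^Z_\lambda$ be the projector onto the isotypic component of the irreducible representation $[\lambda]$, and put $h(\lambda):=\frac1N\log\dim[\lambda]$. These projectors sum to $\II$.

\begin{lemm}[{See \cite{KW01,CM06,Har13}}]\label{lem:SW}
For fixed systems and $N\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] Only polynomially many $\Lambda^Z_\lambda$ are nonzero, and $\rank\Lambda^Z_\lambda\le \mathrm{poly}(N)\,\e^{Nh(\lambda)}$. Each is a linear combination of permutations and commutes with all permutations. Hence $\Lambda^Z_\lambda$ and $\Lambda^{Z'}_\nu$ commute if the composite systems $Z,Z'$ are nested or disjoint.
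\item[(b)] A permutation-invariant positive operator of trace at most one, supported in the range of $\Lambda^Z_\lambda$, has norm at most $\e^{-Nh(\lambda)}$.
\item[(c)] For $\delta>0$, the sum of $\Tr[\Lambda^Z_\lambda\rho^{\otimes N}]$ over all $\lambda$ with $|h(\lambda)-H(\rho)|>\delta$ decays exponentially in $N$, uniformly in the state $\rho$.
\item[(d)] For every symmetric vector $\eta\in\mathcal H^{\otimes N}$ there is a unit vector $\phi\in\mathcal H$ with $|\langle\phi^{\otimes N},\eta\rangle|\ge\|\eta\|/\mathrm{poly}(N)$.
\end{enumerate}
\end{lemm}

Part (b) holds because every eigenvalue has multiplicity at least $\dim[\lambda]$. Part (c) is spectrum estimation. Part (d) holds because the Haar average of $\pr\phi^{\otimes N}$ is the maximally mixed state of the symmetric subspace.

\subsection{Degraded broadcast channels and assisted codes}

\begin{defn}
A \emph{DBC} is a quantum channel $\sW^{A\to BC}$ whose marginals satisfy $\sW_C=\cN\circ\sW_B$ for a channel $\cN^{B\to C}$. It is \emph{c-q} if $\sW(\rho)=\sum_x\langle x|\rho|x\rangle\rho^x_{BC}$.
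\end{defn}

An $(n,R_B,R_C)$ code has message sets $\cM,\cK$ of sizes $\lceil \e^{nR_B}\rceil$ and $\lceil \e^{nR_C}\rceil$. A state $\tau_{T_AT}$ of arbitrary finite dimension is shared beforehand. To send $(m,k)$, Alice applies a channel from $T_A$ to $A^n$. This produces a state $\rho^{m,k}_{TA^n}$ with
\begin{equation}\label{eq:nosignal}
\rho^{m,k}_T=\tau_T\qquad\text{for all }m,k.
\end{equation}
We consider two kinds of decoder. A dagger on a channel denotes its adjoint.

\begin{defn}
In an \emph{entanglement-assisted code}, $T=T_BT_C$. Bob measures a positive operator-valued measure (POVM) $\{\Pi^m\}$ on $T_BB^n$, and Charlie measures a POVM $\{\Gamma^k\}$ on $T_CC^n$. We put $G^{m,k}:=(\sW^\dagger)^{\otimes n}(\Pi^m\otimes\Gamma^k)$.

In a \emph{layered code}, the decoder is a POVM $\{D^{m,k}\}$ on $TB^n$ such that $\sum_mD^{m,k}=(\cN^\dagger)^{\otimes n}(\Gamma^k)$ for a POVM $\{\Gamma^k\}$ on $TC^n$. We put $G^{m,k}:=(\sW_B^\dagger)^{\otimes n}(D^{m,k})$ and $\Pi^m:=\sum_kD^{m,k}$.
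\end{defn}

Unassisted codes are entanglement-assisted codes with trivial $T$. To interpret a layered code, dilate $\cN$ to an isometry $B\to CF$. Charlie decodes $k$ from $TC^n$, and then hands his systems to Bob, who holds $F^n$ and decodes $m$. For both kinds of code,
\begin{equation}\label{eq:dominate}
0\le G^{m,k}\le(\sW_B^\dagger)^{\otimes n}(\Pi^m),\qquad G^{m,k}\le(\sW_C^\dagger)^{\otimes n}(\Gamma^k).
\end{equation}
The \emph{average probability of error} is
\[
p_{\mathrm{avg}}:=1-\frac1{|\cM||\cK|}\sum_{m,k}\Tr[\rho^{m,k}G^{m,k}].
\]
For $\eps\in[0,1)$, the $\eps$-capacity regions $\Cea(\eps)$ and $\Clay(\eps)$ are the closures of the sets of rate pairs admitting codes of the respective kind with $\limsup_n p_{\mathrm{avg}}\le\eps$.

Entropies involving $B$ or $C$ are always evaluated after the channel has acted on $A$. Define
\[
\Cent:=\overline{\bigcup_{\omega_{UVA}}\big\{(R_B,R_C)\in\mathbb R_{\ge0}^2:\ R_B\le I(V;B|U)_\omega,\ R_C\le I(U;C)_\omega\big\}},
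\]
where $U,V$ have arbitrary finite dimensions. This set is compact. It is convex, as one sees by appending a time-sharing flag to $U$.

For a c-q DBC we may measure $A$ to obtain $X$. Then $I(V;B|U)\le I(VX;B|U)=I(X;B|U)$, with equality if $V$ is a copy of $X$. So $\Cent$ is the region of \cite{YHD11,CDR19}, given by \eqref{eq:classical} for the states
\begin{equation}\label{eq:cqstate}
\omega_{UXBC}=\sum_xp(x)\,\rho_U^x\otimes\pr x\otimes\rho^x_{BC}.
\end{equation}

\section{Main Results}\label{sec:main}

Results 1 and 2 apply to entanglement-assisted codes and to layered codes. Their constants do not depend on the shared state or its dimension.

\smallskip\noindent
\textbf{Result 1 [Second-order bound, Theorem~\ref{thm:SC}]} For a c-q DBC, every code with $p_{\mathrm{avg}}\le\eps\in(0,1)$ satisfies \eqref{eq:classical} for a state \eqref{eq:cqstate}, up to the additive terms
\[
20\log(3d)\sqrt{\frac\ell n}+\frac\ell n,
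\]
where $d=d_B$ and $d=d_C$, respectively. For a general DBC, each supporting line of $\Cent$ obeys a bound of this form with a constant depending on the channel and the line.

\smallskip\noindent
\textbf{Result 2 [Exponential convergence, Corollary~\ref{cor:exp}]} For any DBC and any rate pair outside $\Cent$, there is $f>0$ such that $p_{\mathrm{avg}}\ge1-\e^{-nf}$ for all $n$ and all codes with these rates.

\smallskip\noindent
\textbf{Result 3 [Exact threshold, Theorem~\ref{thm:exact}]} For any DBC and $\eps\in[0,1)$,
\[
\Cea(\eps)\subseteq\Clay(\eps)=\Cent .
\]
The inclusion is an equality for c-q channels whose states $\rho_B^x$ are mutually orthogonal.

\smallskip\noindent
\textbf{Result 4 [Gain from entanglement, Theorem~\ref{thm:example}]} There are classical DBCs with $\Cea(\eps)=\Cent$ on which entanglement increases Charlie's best rate, at a fixed rate for Bob, by an arbitrarily large factor. Thus assisted codes can be reliable outside the unassisted capacity region, and converses for unassisted codes do not cover them.

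\smallskip
We do not prove that $\Cea(\eps)=\Cent$ for every DBC. As in \cite{YHD11,CDR19}, we give no bound on the dimension of $U$.

\smallskip
\textbf{Proof Ingredients:} The converse rests on Theorem~\ref{thm:Fano}, which replaces the state of a code by one new input state that serves both receivers. Its classical counterpart is the change-of-measure argument (see \cite{TW20}). We take many copies of the code and use Schur--Weyl projectors as entropy measurements, in the spirit of \cite{CM06,CSW18}. Degradedness makes the measurements for the two receivers commute. They disturb the output, so we project back onto the image of the Stinespring isometry.

The idea of controlling the entanglement created by this projection is due to Beigi and Tomamichel \cite{BT26}, who use polynomial approximation. Cheng and Tomamichel \cite{CT26} restore the image one channel use at a time. We use Lemma~\ref{lem:proj} instead, which follows from interpolation and the uniform convexity inequality of Ball, Carlen and Lieb \cite{BCL94}.

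\section{Second-Order Fano-type Inequality for Assisted Codes}\label{sec:fano}

Let $W_0:A\to BE$ be a Stinespring isometry of $\sW_B$. The function $g(\rho):=H(B|E)_{W_0\rho W_0^\dagger}$ is concave. Call a Hermitian operator $L$ on $A$ \emph{admissible} if $\Tr[L\rho]\ge g(\rho)$ for all states $\rho$. For such an $L$ and any state $\sigma_{SA^n}$, weak monotonicity and strong subadditivity give
\begin{equation}\label{eq:weak}
H(B^n|S)_\sigma\ge-H(B^n|E^n)_\sigma\ge-\sum_{i=1}^nH(B_i|E_i)_\sigma\ge-\sum_{i=1}^n\Tr[L\sigma_{A_i}].
\end{equation}

For a c-q DBC, the operator $L_0:=-\sum_xH(\rho_B^x)\pr x$ is admissible. Indeed, if $S$ purifies $\rho$ and $X$ is the measured input, then $g(\rho)=-H(B|S)\le-H(B|SX)=\Tr[L_0\rho]$. We put $\beta:=0$ if the channel is c-q and $L=L_0$, and $\beta:=\max\{d_B,d_C\}\|L\|$ otherwise. We also write $\kappa_B:=\log(3d_B)$ and $\kappa_C:=\log(3d_C)$.

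\begin{theo}[Joint Fano-type inequality]\label{thm:Fano}
Let $\sW$ be a DBC and let $L$ be admissible. Consider an entanglement-assisted or layered code with $p_{\mathrm{avg}}\le\eps\in(0,1)$, and let $\ell=\log\frac1{1-\eps}$. There is a state $\sigma_{SA^n}$ such that
\begin{align*}
\log|\cM|&\le H(B^n|S)_\sigma+\sum_{i=1}^n\Tr[L\sigma_{A_i}]+(20\kappa_B+4\beta)\sqrt{n\ell}+\ell,\\
\log|\cK|&\le I(S;C^n)_\sigma+20\kappa_C\sqrt{n\ell}+\ell .
\end{align*}
\end{theo}

\begin{remark}
The Fano-type inequality of \cite{CDR19} is evaluated in the state of the code itself. That is impossible here. Suppose that a shared coin $T$ tells Alice, with probability $\eps$, to abandon a reliable unassisted code and send a fixed input. The error is about $\eps$, but Charlie's message $K$ satisfies $I(KT;C^n)\le(1-\eps)\log|\cK|+\log2$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:Fano}]
By \eqref{eq:nosignal}, $\rho^{m,k}_{TB^n}\le d_B^n\,\tau_T\otimes\II$. With \eqref{eq:dominate} this gives $\log|\cM|\le2n\log d_B+\ell$, and likewise $\log|\cK|\le2n\log d_C+\ell$. If $\ell>3n/32$, these bounds and \eqref{eq:weak} prove the theorem for any $\sigma$. Assume from now on that $\ell\le3n/32$.

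\smallskip
\emph{Step 1: many copies of the code.} Compose $W_0$ with an isometric dilation $B\to CF$ of $\cN$ to obtain an isometry $W:A\to CFE$. We write $B$ for $CF$ and transport $\Pi^m$ along the dilation, so that $\sum_m\Pi^m\le\II$. Purify the state
\[
\frac1{|\cM||\cK|}\sum_{m,k}\pr{m,k}_{MK}\otimes\rho^{m,k}_{TA^n}
\]
with a system $E_0$, and apply $W^{\otimes n}$. The resulting unit vector $\psi$ lies in the range $\cR$ of $\II_{MKTE_0}\otimes W^{\otimes n}$. Define
\begin{gather*}
G:=\sum_{m,k}\pr{m,k}\otimes W^{\otimes n}G^{m,k}(W^\dagger)^{\otimes n},\\
\Pi:=\sum_m\pr m\otimes\Pi^m,\qquad\Gamma:=\sum_k\pr k\otimes\Gamma^k.
\end{gather*}
These are positive contractions, and $\Tr_M\Pi\le\II$, $\Tr_K\Gamma=\II$.

Keep $n$ and the code fixed, and take $N\to\infty$ copies. Let $\Psi:=\psi^{\otimes N}$, let $P$ be the projector onto $\cR^{\otimes N}$, and put $\delta_N:=\e^{-N\ell/2}$. Tensor powers preserve the order of positive operators, so the error assumption and \eqref{eq:dominate} yield
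\begin{equation}\label{eq:G}
\|(G^{\otimes N})^{1/2}\Psi\|\ge\delta_N,\qquad G^{\otimes N}\le P\,\Pi^{\otimes N}P,\qquad G^{\otimes N}\le P\,\Gamma^{\otimes N}P.
\end{equation}
All vectors below on $N$ copies are symmetric under permutations of the copies. We pass to subsequences along which the bounded real parameters converge, and denote their limits by the same letters.

Choose a Hermitian operator $\tilde L$ on $CFE$ with $\tilde LW=WL$ as follows. In general, take $\tilde L=WLW^\dagger$. For a c-q channel with $L=L_0$, use the dilation $W_0|x\rangle=|\varphi^x\rangle_{BE'}|x\rangle_X$, where $\varphi^x$ purifies $\rho^x_B$ and $E=E'X$, and let $\tilde L$ be $L_0$ acting on $X$. In both cases $\tilde L$ commutes with $WW^\dagger$.

Let $\mathbf L$ be the sum of $\tilde L$ over all $nN$ channel uses. For a unit vector $\phi\in\cR$ with preimage $\sigma$, the mean of $\mathbf L/N$ in $\phi^{\otimes N}$ is $L(\phi):=\sum_i\Tr[L\sigma_{A_i}]$. With $s:=2\beta+\frac1{20}$ and $a\in\mathbb R$, set
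\[
Y_a:=\exp\Big(-\frac{(\mathbf L-Na)^2}{2s^2nN}\Big),\qquad P_a:=Y_aP .
\]
Then $0\le P_a\le P$, and $P_a$ acts trivially on the copies of $MKT$.

\smallskip
\emph{Step 2: $P_a$ hardly changes entropies.} We use the systems in
\[
\mathcal F:=\{T,\ KT,\ C^n,\ KTC^n,\ KTB^n,\ MKTB^n\}
\]
and the system $MKT$. Put $\Delta_B:=2\kappa_B\sqrt{6n\ell}$ and $\Delta_C:=2\kappa_C\sqrt{6n\ell}$. For any of these systems $Z$, let $\Delta(Z)$ be $0$ if $Z\subseteq MKT$, let it be $\Delta_B$ if $Z$ contains $B^n$, and let it be $\Delta_C$ otherwise. We claim that, for symmetric vectors $\xi$ of norm at most one,
\begin{equation}\label{eq:neighbor}
\|\Lambda^Z_\nu P_a\Lambda^Z_\lambda\xi\|\gtrsim\delta_N\quad\Longrightarrow\quad|h(\nu)-h(\lambda)|\le\Delta(Z).
\end{equation}

If $Z\subseteq MKT$, then $P_a$ commutes with $\Lambda^Z_\lambda$, so $\nu=\lambda$. Otherwise, consider the cut between the $N$ copies of $Z$ and everything else. Let $(d,\kappa)$ be $(d_B,\kappa_B)$ if $Z$ contains $B^n$, and $(d_C,\kappa_C)$ if not. Put
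\[
\theta:=\frac1\kappa\sqrt{\frac{\ell}{6n}}\le\frac1{8\kappa},\qquad q:=\frac2{1+\theta},\qquad q':=\frac2{1-\theta}.
\]
At each channel use, $WW^\dagger$ and $WLW^\dagger$ are sums of $d^2$ product operators across this cut. Since $P$ is a product of $nN$ projectors $WW^\dagger$, Lemma~\ref{lem:proj} gives $\|P\|_{q\to q}\le\e^{2.85nN\theta^2\kappa^2}$.

Moreover, $\|\e^{\mathrm it\tilde L}\|_{q\to q}\le\e^{\theta\beta|t|}$. This is Lemma~\ref{lem:proj} in general, and for $L_0$ it holds because the unitary acts on one side of the cut. Now $Y_a=\EE\,\e^{\mathrm it(\mathbf L-Na)}$ for a centered Gaussian $t$ of variance $1/(s^2nN)$. Hence
\[
\|Y_a\|_{q\to q}\le\EE\,\e^{nN\theta\beta|t|}\le2\e^{nN\theta^2/8},\qquad\text{and so}\qquad\|P_a\|_{q\to q}\le2\e^{3nN\theta^2\kappa^2}.
\]

The hypothesis of \eqref{eq:neighbor} provides symmetric unit vectors $\zeta,\zeta'$ in the ranges of $\Lambda^Z_\lambda,\Lambda^Z_\nu$ with $|\langle\zeta',P_a\zeta\rangle|\gtrsim\delta_N$. By Lemma~\ref{lem:SW}(a) and (b),
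\[
\|\zeta\|_q\le(\rank\Lambda^Z_\lambda)^{\theta/2}\lesssim\e^{N\theta h(\lambda)/2},\qquad
\|\zeta'\|_{q'}\le\|\zeta'\|_\infty^{\theta}\lesssim\e^{-N\theta h(\nu)/2}.
\]
H\"older's inequality gives $\delta_N\lesssim\|\zeta'\|_{q'}\|P_a\|_{q\to q}\|\zeta\|_q$. Comparing exponents,
\[
h(\nu)-h(\lambda)\le6n\theta\kappa^2+\ell/\theta=\Delta(Z).
\]
As $P_a$ is Hermitian, we may exchange $\lambda$ and $\nu$. This proves \eqref{eq:neighbor}.

\smallskip
\emph{Step 3: returning to one copy.} Take a family of the above systems in which any two are nested or disjoint; $\mathcal F$ is such a family. A \emph{cell} of the family is a product $\Lambda=\prod_Z\Lambda^Z_{\lambda_Z}$ over its members. By Lemma~\ref{lem:SW}(a), the cells are polynomially many projectors that sum to $\II$. We claim that if $a=a_N$ is bounded and $\|\Lambda P_a\Psi\|\gtrsim\delta_N$, then some unit vector $\phi\in\cR$ satisfies
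\begin{equation}\label{eq:realize}
|H(Z)_\phi-h(\lambda_Z)|\le\Delta(Z)\ \text{ for all members }Z,\qquad|L(\phi)-a|\le s\sqrt{n\ell}.
\end{equation}

Let $\zeta$ be the normalization of $\Lambda P_a\Psi$, and let $\eta:=P_a\zeta\in\cR^{\otimes N}$. Then $\|\eta\|\ge|\langle\Psi,\eta\rangle|=\|\Lambda P_a\Psi\|\gtrsim\delta_N$. Lemma~\ref{lem:SW}(d) gives unit vectors $\phi_N\in\cR$ with $|\langle\phi_N^{\otimes N},\eta\rangle|\gtrsim\|\eta\|$, and we may assume that $\phi_N\to\phi$. For any projector $\Theta$,
\[
|\langle\phi_N^{\otimes N},\eta\rangle|\le\|\Theta\eta\|+\|(\II-\Theta)\phi_N^{\otimes N}\|\,\|\eta\|.
\]
Thus $\|\Theta\eta\|\gtrsim\delta_N$ whenever $\|(\II-\Theta)\phi_N^{\otimes N}\|$ decays exponentially.

Fix $\delta>0$. By Lemma~\ref{lem:SW}(c), we may take for $\Theta$ the sum of all $\Lambda^Z_\nu$ with $|h(\nu)-H(Z)_\phi|\le\delta$. One of these satisfies $\|\Lambda_\nu^ZP_a\zeta\|\gtrsim\delta_N$, so \eqref{eq:neighbor} gives $|H(Z)_\phi-h(\lambda_Z)|\le\Delta(Z)+\delta$. By Hoeffding's inequality, we may also take for $\Theta$ the spectral projector of $\mathbf L/N$ on $[L(\phi)-\delta,L(\phi)+\delta]$. Then $\|\Theta Y_a\|\gtrsim\delta_N$, which forces $|L(\phi)-a|\le s\sqrt{n\ell}+\delta$. Letting $\delta\to0$ proves \eqref{eq:realize}.

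\smallskip
\emph{Step 4: one cell for both decoders.} We have $\int_{\mathbb R}Y_a^2\,\mathrm da=s\sqrt{\pi n/N}\,\II$. The spectrum of $\mathbf L/N$ lies in a fixed interval, so the integral over the complement of a sufficiently large fixed interval has norm $\lesssim\delta_N^2$. By \eqref{eq:G}, some bounded sequence $a=a_N$ therefore satisfies $\|(G^{\otimes N})^{1/2}P_a^2\Psi\|\gtrsim\delta_N$.

Insert the sum of the cells of $\mathcal F$ between the two factors $P_a$. For some cell $\Lambda_0=\prod_Z\Lambda_0^Z$, the vector $\xi:=P_a\Lambda_0P_a\Psi$ satisfies $\|(G^{\otimes N})^{1/2}\xi\|\gtrsim\delta_N$. Since $P\xi=\xi$, we obtain from \eqref{eq:G}
\begin{equation}\label{eq:three}
\langle\xi,\Pi^{\otimes N}\xi\rangle\gtrsim\delta_N^2,\qquad\langle\xi,\Gamma^{\otimes N}\xi\rangle\gtrsim\delta_N^2,\qquad\|\Lambda_0P_a\Psi\|\gtrsim\delta_N.
\end{equation}
Write $h_Z$ for the value of $h$ belonging to $\Lambda_0^Z$.

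By the first bound in \eqref{eq:three} and the triangle inequality, there is a cell $\Lambda_1$ of $\mathcal F$, with values $h'_Z$, for which $\zeta:=\Lambda_1\xi$ satisfies $\langle\zeta,\Pi^{\otimes N}\zeta\rangle\gtrsim\delta_N^2$. In particular $\|\zeta\|\gtrsim\delta_N$, so \eqref{eq:neighbor} gives $|h'_Z-h_Z|\le\Delta(Z)$. The marginal of $\pr\zeta$ on the copies of $MKTB^n$ is supported in the range of $\II_M^{\otimes N}\otimes\Lambda_1^{KTB^n}$, and its norm is controlled by Lemma~\ref{lem:SW}(b). As $\Tr_M\Pi\le\II$,
\[
\delta_N^2\lesssim\e^{-Nh'_{MKTB^n}}\rank\Lambda_1^{KTB^n}\lesssim\e^{N(h'_{KTB^n}-h'_{MKTB^n})}.
\]
Consequently,
\begin{equation}\label{eq:bob}
h_{MKTB^n}-h_{KTB^n}\le\ell+2\Delta_B.
\end{equation}
Repeat the argument with $\Gamma$, obtaining a cell $\Lambda_2$ with values $h''_Z$. The marginal of $\Lambda_2\xi$ on the copies of $KTC^n$ is supported in the range of $\II_K^{\otimes N}\otimes\Lambda_2^T\otimes\Lambda_2^{C^n}$. So $\delta_N^2\lesssim\e^{N(h''_T+h''_{C^n}-h''_{KTC^n})}$, and
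\begin{equation}\label{eq:charlie}
h_{KTC^n}-h_T-h_{C^n}\le\ell+2\Delta_C.
\end{equation}

\smallskip
\emph{Step 5: the encoder.} By \eqref{eq:nosignal}, the marginal of $\psi$ on $MKT$ is $\II_{MK}\otimes\tau_T/(|\cM||\cK|)$. The contraction $P_a$ commutes with $\Lambda_0^{KT}\Lambda_0^T$. Hence the last bound in \eqref{eq:three}, with Lemma~\ref{lem:SW}(a) and (b), gives
\[
\delta_N^2\lesssim\|\Lambda_0^{KT}\Lambda_0^T\Psi\|^2=|\cK|^{-N}\Tr\big[\Lambda_0^{KT}(\II\otimes\Lambda_0^T\tau_T^{\otimes N})\big]\lesssim|\cK|^{-N}\e^{N(h_{KT}-h_T)}.
\]
That is,
\begin{equation}\label{eq:K}
h_{KT}-h_T\ge\log|\cK|-\ell.
\end{equation}

The system $MKT$ cannot be added to $\mathcal F$, so we use the nested family $\{KT,MKT,MKTB^n\}$. Dropping factors of $\Lambda_0$ can only increase $\|\Lambda_0P_a\Psi\|$. Therefore some cell $\Lambda'=\Lambda_0^{KT}\Lambda_\nu^{MKT}\Lambda_0^{MKTB^n}$ satisfies $\|\Lambda'P_a\Psi\|\gtrsim\delta_N$. The proof of \eqref{eq:K}, with $(M,KT)$ in place of $(K,T)$, shows that $h(\nu)-h_{KT}\ge\log|\cM|-\ell$. Let $\phi'$ be given by \eqref{eq:realize} for $\Lambda'$. By \eqref{eq:weak},
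\[
h_{MKTB^n}+\Delta_B-h(\nu)\ge H(B^n|MKT)_{\phi'}\ge-L(\phi')\ge-a-s\sqrt{n\ell}.
\]
Thus
\begin{equation}\label{eq:M}
h_{MKTB^n}-h_{KT}+a\ge\log|\cM|-\ell-\Delta_B-s\sqrt{n\ell}.
\end{equation}

\smallskip
\emph{Step 6: conclusion.} Let $\phi$ be given by \eqref{eq:realize} for $\Lambda_0$. Put $S:=KT$, and let $\sigma_{SA^n}$ be the marginal of the preimage of $\phi$. By \eqref{eq:bob} and \eqref{eq:M},
\begin{align*}
H(B^n|S)_\sigma+L(\phi)&\ge h_{KTB^n}-h_{KT}+a-\Delta_B-s\sqrt{n\ell}\\
&\ge\log|\cM|-2\ell-4\Delta_B-2s\sqrt{n\ell}.
\end{align*}
By \eqref{eq:charlie} and \eqref{eq:K},
\[
I(S;C^n)_\sigma\ge h_{KT}+h_{C^n}-h_{KTC^n}-2\Delta_C\ge\log|\cK|-2\ell-4\Delta_C.
\]
Finally, $\ell\le0.31\sqrt{n\ell}$ and $2s=4\beta+0.1$, while $8\sqrt6\,\kappa+0.41\le20\kappa$ for $\kappa\ge\log3$. This gives the stated constants.
\end{proof}

\section{Second-Order Strong Converse Bound with Entanglement Assistance}\label{sec:sc}

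For $\mu\in[0,1]$, let $\Sigma_\mu$ be the maximum of $\mu R_B+(1-\mu)R_C$ over $\Cent$.

\begin{theo}[Second-order strong converse bound]\label{thm:SC}
Consider an entanglement-assisted or layered $(n,R_B,R_C)$ code for a DBC $\sW$, with $p_{\mathrm{avg}}\le\eps\in(0,1)$. Let $\ell=\log\frac1{1-\eps}$.
\begin{enumerate}
\item[(i)] If $\sW$ is c-q, there is a state $\omega$ of the form \eqref{eq:cqstate} such that
\begin{align*}
R_B&\le I(X;B|U)_\omega+20\log(3d_B)\sqrt{\frac\ell n}+\frac\ell n,\\
R_C&\le I(U;C)_\omega+20\log(3d_C)\sqrt{\frac\ell n}+\frac\ell n.
\end{align*}
\item[(ii)] For any $\sW$ and $\mu\in[0,1]$, there is a constant $c_\mu$, depending only on $\sW$ and $\mu$, such that
\[
\mu R_B+(1-\mu)R_C\le\Sigma_\mu+c_\mu\sqrt{\frac\ell n}+\frac\ell n.
\]
For c-q channels one may take $c_\mu=20\log(3\max\{d_B,d_C\})$.
\end{enumerate}
\end{theo}

\begin{remark}
The order of the second term in (i) is optimal, even without assistance. Give both receivers the output of one classical erasure channel with $d-1\ge2$ inputs and erasure probability $\frac12$. By the normal approximation \cite{PPV10}, either receiver alone can be served at rate
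\[
\tfrac12\log(d-1)+\tfrac12\log(d-1)\,\Phi^{-1}(\eps)/\sqrt n+o(n^{-1/2}),
\]
where $\Phi$ is the standard normal distribution function. Since $\Phi^{-1}(\eps)\sim\sqrt{2\ell}$ as $\eps\to1$, no coefficient below $\log(d-1)/\sqrt2$ is possible. We have not optimized the factor $20$. For unassisted codes under maximal error, \eqref{eq:CDR} remains numerically smaller for $d$ up to about $10^4$.
\end{remark}

\begin{remark}
A common message of rate $R$ can be regarded as part of Charlie's message. The theorem then holds with $R+R_C$ in place of $R_C$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:SC}]
Let $L$ be admissible and let $\sigma$ be given by Theorem~\ref{thm:Fano}. We identify the auxiliary system as in \cite{Gal74,YHD11}. Choose $i$ uniformly from $\{1,\dots,n\}$, and let $\omega_{UA}$ be the state of $U:=(i,S,B^{i-1})$ and $A:=A_i$. The chain rule gives $H(B^n|S)_\sigma=nH(B|U)_\omega$. The chain rule and data processing under $\cN^{\otimes(i-1)}$ give
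\[
I(S;C^n)_\sigma\le\sum_iI(SC^{i-1};C_i)_\sigma\le\sum_iI(SB^{i-1};C_i)_\sigma\le nI(U;C)_\omega.
\]
Therefore
\begin{equation}\label{eq:single}
\begin{aligned}
R_B&\le H(B|U)_\omega+\Tr[L\omega_A]+(20\kappa_B+4\beta)\sqrt{\ell/n}+\ell/n,\\
R_C&\le I(U;C)_\omega+20\kappa_C\sqrt{\ell/n}+\ell/n.
\end{aligned}
\end{equation}
For (i), take $L=L_0$ and measure $A$. Then $\beta=0$ and $H(B|U)+\Tr[L_0\omega_A]=I(X;B|U)$. This also proves the last sentence of (ii).

For (ii) with $\mu=0$, take $L=(\log d_B)\II$. For $\mu>0$, define
\[
f_\mu(\rho):=\sup\{\mu H(B|U)_\omega+(1-\mu)I(U;C)_\omega:\ \omega_A=\rho\}.
\]
This function is bounded, and it is concave because a time-sharing flag can be appended to $U$. If $V$ purifies $\omega_{UA}$, then $I(V;B|U)=H(B|U)+g(\omega_A)$. Hence $g\le(\Sigma_\mu-f_\mu)/\mu$ on the set of states. The left side is concave, the right side is convex, and both are finite. By Fenchel's duality theorem \cite[Theorem 31.1]{Roc70}, an affine function $\rho\mapsto\Tr[L\rho]$ lies between them. This $L$ is admissible, depends only on $\sW$ and $\mu$, and satisfies $f_\mu(\rho)+\mu\Tr[L\rho]\le\Sigma_\mu$. Adding the inequalities \eqref{eq:single} with weights $\mu$ and $1-\mu$ proves (ii).
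\end{proof}

\begin{coro}[Exponential strong converse]\label{cor:exp}
Let $\sW$ be a DBC and let $(R_B,R_C)\notin\Cent$ be non-negative. There is $\mu\in[0,1]$ with $\eta:=\mu R_B+(1-\mu)R_C-\Sigma_\mu>0$. Every entanglement-assisted or layered $(n,R_B,R_C)$ code satisfies
\[
p_{\mathrm{avg}}\ge1-\e^{-nf},\qquad f:=\Big(\sqrt{c_\mu^2/4+\eta}-c_\mu/2\Big)^2>0.
\]
\end{coro}

\begin{proof}
The set $\Cent$ is compact, convex and closed under decreasing either rate, so a line with a non-negative normal separates it from $(R_B,R_C)$. For every $\eps\in(0,1)$ with $\eps\ge p_{\mathrm{avg}}$, Theorem~\ref{thm:SC}(ii) gives $\ell/n+c_\mu\sqrt{\ell/n}\ge\eta$. This means $\ell\ge nf$.
\end{proof}

\section{Tightness of the Strong Converse Region}\label{sec:tight}

\begin{theo}[Exact threshold]\label{thm:exact}
For every DBC and $\eps\in[0,1)$, we have $\Cea(\eps)\subseteq\Clay(\eps)=\Cent$. If $\sW$ is c-q and the states $\rho_B^x$ are mutually orthogonal, then also $\Cea(\eps)=\Cent$.
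\end{theo}

The direct part uses the coding method of Anshu, Jain and Warsi \cite{AJW19}, through the asymptotic forms of two known lemmas. Given a state $\omega_{YZ}$, take $J$ copies of the system $Y^n$. Let $\sigma^j$ be the state in which the $j$th copy and $Z^n$ are in $\omega^{\otimes n}$, while the other copies are independently in $\omega_Y^{\otimes n}$. Fix $\delta>0$ and let $n\to\infty$.
\begin{itemize}
\item \emph{Convex splitting} \cite{ADJ17}: if $J\ge\e^{n(I(Y;Z)+\delta)}$, then $\frac1J\sum_j\sigma^j$ approaches $\omega_Y^{\otimes nJ}\otimes\omega_Z^{\otimes n}$ in trace norm.
\item \emph{Position-based decoding} \cite{AJW19}: if $J\le\e^{n(I(Y;Z)-\delta)}$, then a POVM identifies $j$ from $\sigma^j$ with vanishing error, uniformly in $j$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Corollary~\ref{cor:exp} places both capacity regions inside $\Cent$. For achievability, fix $\omega_{UVA}$ and rates $R_B<I(V;B|U)$ and $R_C<I(U;C)$. (If one of these informations vanishes, use a single message and omit its decoder.) Put $J=\lceil\e^{n(I(U;V)+\delta)}\rceil$ for a small $\delta>0$.

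Let $T_C$ consist of registers $U^n_k$, $k\in\cK$. Let $T_B$ consist of registers $V^n_{m,j}$, $m\in\cM$, $j\le J$. The registers are independently in the states $\omega_U^{\otimes n}$ and $\omega_V^{\otimes n}$, and Alice holds a purification of their joint state $\tau_T$. Let $\sigma^{m,k,j}_{TA^n}$ be the state in which $U_k^nV^n_{m,j}A^n$ is in $\omega^{\otimes n}$ and the other registers are as before. By convex splitting, the marginal of $\frac1J\sum_j\sigma^{m,k,j}$ on $T$ approaches $\tau_T$. By Uhlmann's theorem, Alice can prepare this mixture with vanishing error.

In the state $\sigma^{m,k,j}$, a POVM $\{\Gamma^k\}$ on $T_CC^n$ finds $k$. Since $R_B+I(U;V)<I(V;UB)$, a POVM on $T_BU_k^nB^n$ finds $(m,j)$. Discarding $j$ gives a POVM $\{\Xi^{m|k}\}_m$. With $\tilde\Gamma^k:=(\cN^\dagger)^{\otimes n}(\Gamma^k)$, the operators
\[
D^{m,k}:=(\tilde\Gamma^k)^{1/2}\,\Xi^{m|k}\,(\tilde\Gamma^k)^{1/2}
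\]
form a layered decoder. Its error vanishes by the gentle measurement lemma \cite{Win99}. Thus $\Clay(0)=\Cent$.

If Bob decodes from $T_BB^n$ alone, the code is entanglement-assisted. This recovers a corner point of the inner bound of \cite{DHL10}:
\begin{equation}\label{eq:corner}
\big(I(V;B)-I(U;V),\ I(U;C)\big)\in\Cea(0)
\end{equation}
whenever the first entry is non-negative. For orthogonal states $\rho^x_B$ and $V=X$, that entry equals $H(X|U)=I(X;B|U)$, which proves the last assertion.
\end{proof}

We finish with a classical channel, measuring rates and entropies in bits. Fix an integer $r\ge3$ and $0<\gamma\le\frac12$, and put $b:=\binom r2$. The input is a quadratic form $x:\FF_2^r\to\FF_2$. Its alternating matrix $Q=Q_x$ is defined by
\[
t\cdot Qs=x(s+t)+x(s)+x(t).
\]
Each of the $2^b$ alternating matrices arises from $2^r$ forms, which differ by linear functionals. With probability $\gamma$, Bob receives $x$ and Charlie receives $(v,Qv,x(v))$ for a uniformly random nonzero $v\in\FF_2^r$. Otherwise, Bob receives only $Q$ and Charlie receives an erasure. This channel is degraded.

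\begin{theo}[Gain from entanglement]\label{thm:example}
For this channel and every $\eps\in[0,1)$, the regions $\Cea(\eps)$ and $\Cent$ both equal the convex hull of
\[
(0,0),\qquad(b+\gamma r,0),\qquad(b,\gamma),\qquad(0,\gamma r).
\]
For fixed $\gamma$ and all sufficiently large $r$, every pair in the unassisted capacity region with $R_B\ge b$ has $R_C\le7\gamma^2$.
\end{theo}

\begin{remark}
At $R_B=b$, entanglement therefore gains a factor of at least $1/(7\gamma)$. The construction exploits the contextuality of Pauli measurements. Beigi and Gohari \cite{BG14} earlier used Kochen--Specker sets to separate quantum from classical auxiliary systems, and Leditzky \emph{et al.}~\cite{LALS20} built multiple access channels from nonlocal games.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
For a state \eqref{eq:cqstate}, put $y:=H(Q|U)\in[0,b]$ and $y':=H(X|QU)\in[0,r]$. Since $v\cdot Qv=0$, the pair $(Qv,X(v))$ takes at most $2^r$ values for fixed $v\ne0$. Hence
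\begin{equation}\label{eq:exinfo}
I(X;B|U)=y+\gamma y',\qquad I(U;C)\le\gamma\,\EE_v\big[r-H(Qv|U)-H(X(v)|Qv,U)\big].
\end{equation}
Let $v_1,\dots,v_r$ be a basis. The entries $v_i\cdot Qv_j$, $i<j$, determine $Q$, and each is read from two of the vectors $Qv_i$. On classical variables, $H(\cdot|U)$ is monotone and submodular even when $U$ is quantum. Shearer's inequality therefore gives $\sum_iH(Qv_i|U)\ge2y$. Also, $Q$ and the values $X(v_i)$ determine $X$, so $\sum_iH(X(v_i)|Qv_i,U)\ge y'$. Averaging over all bases yields
\begin{equation}\label{eq:shearer}
\EE_vH(Qv|U)\ge2y/r,\qquad\EE_vH(X(v)|Qv,U)\ge y'/r.
\end{equation}
Thus $R_B\le y+\gamma y'$ and $rR_C\le\gamma(r^2-2y-y')$. As $\gamma\le\frac12$, every point of $\Cent$ satisfies
\[
R_B+rR_C\le b+\gamma r,\qquad2\gamma R_B+rR_C\le\gamma r^2.
\]
These inequalities describe the stated convex hull.

The vertices on the axes are achieved by single-user codes with uniform input. For the remaining vertex, take $X$ uniform and $V=Q$, and let $U$ be in the state
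\[
|\psi_x\rangle=2^{-r/2}\sum_z(-1)^{x(z)}|z\rangle.
\]
For fixed $Q$ these vectors form an orthonormal basis, so $I(U;V)=0$. Clearly $I(V;B)=b$. The unitary $|z\rangle\mapsto(-1)^{z\cdot Qv}|z+v\rangle$ depends only on $(v,Qv)$ and has $\psi_x$ as an eigenvector with eigenvalue $(-1)^{x(v)}$. The bit $X(v)$ is uniform given $(v,Qv)$, so $I(U;C)\ge\gamma$. Now \eqref{eq:corner}, time-sharing and Theorem~\ref{thm:exact} prove the first assertion. The unassisted bound is proved in Appendix~\ref{app:example}.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:proj}}\label{app:proj}

We use two facts about the Schatten classes $S_q$. First, for $q=2/(1+\theta)$, complex interpolation gives $[S_2,S_1]_\theta=S_q$ isometrically, and the same holds for $\ell_2$ direct sums of these spaces \cite{BL76,PX03}. Second, with $c:=q-1$, we have \cite{BCL94}
\begin{equation}\label{eq:BCL}
\|y+z\|_q^2+\|y-z\|_q^2\ge2\|y\|_q^2+2c\|z\|_q^2.
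\end{equation}

Let $O$ be a sum of $k$ product operators. It maps a product vector to a vector of Schmidt rank at most $k$. The unit ball of $\|\cdot\|_1$ is the convex hull of the unit product vectors, so $\|O\|_{1\to1}\le\sqrt k\,\|O\|$. It follows that $\|\e^{\mathrm itL}\|_{1\to1}\le\e^{d\|L\||t|}$. Since $\|\e^{\mathrm itL}\|_{2\to2}=1$, interpolation proves the second bound of the lemma.

Next consider the map $(y,z)\mapsto Py+(\II-P)z$ on the $\ell_2$ direct sum. Its norm is at most $1$ for $S_2$, and at most $\sqrt{d^2+(d^2+1)}$ for $S_1$. Put $\alpha:=(2d^2+1)^\theta$. Let $u$ lie in the range of $P$ and $v$ in its kernel, with $\|u\|_q=\|v\|_q=1$. Interpolation gives
\begin{equation}\label{eq:upper}
\|u+tv\|_q^2\le\alpha(1+t^2)\qquad(t\in\mathbb R).
\end{equation}
By \eqref{eq:BCL}, the continuous function $t\mapsto\|u+tv\|_q^2-ct^2$ is midpoint convex, hence convex. If $2\chi$ is a subgradient at zero, then
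\begin{equation}\label{eq:lower}
\|u+tv\|_q^2\ge1+2\chi t+ct^2\ge1-\chi^2/c.
\end{equation}
Comparing \eqref{eq:upper} and \eqref{eq:lower} shows that $(\alpha-1)-2\chi t+(\alpha-c)t^2\ge0$ for all $t$. Therefore
\[
\chi^2/c\le(\alpha-1)(\alpha/c-1)\le(\alpha/\sqrt c-1)^2.
\]

Put $w:=2\theta\kappa\le\frac14$. Since $\theta\le\frac18$, we have $-\frac12\log c=\operatorname{artanh}\theta\le\theta\log3$. Hence $1\le\alpha/\sqrt c\le(9d^2)^\theta=\e^w$. For $0\le w\le\frac14$, we have $\e^w-1\le1.14w$ and $1-1.3w^2\ge\e^{-1.42w^2}$. So \eqref{eq:lower} gives $\|u+tv\|_q\ge\e^{-0.71w^2}$ for all real $t$. By homogeneity, $\|P\|_{q\to q}\le\e^{0.71w^2}\le\e^{2.85\theta^2\kappa^2}$. The cases $P=0$ and $P=\II$ are immediate. \qed

\section{The Unassisted Bound in Theorem~\ref{thm:example}}\label{app:example}

For $F:\FF_2^r\times\FF_2^r\to[-1,1]$ and an alternating matrix $Q$, define
\[
\Omega_F(Q):=\sum_{x:\,Q_x=Q}\Big(2^{-r}\sum_{v\in\FF_2^r}F(v,Qv)(-1)^{x(v)}\Big)^4.
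\]
We first show that, for uniformly random $Q$,
\begin{equation}\label{eq:moment}
\EE_Q\,\Omega_F(Q)\le2^{10-r/2}.
\end{equation}
Write $f(v)=F(v,Qv)$. Expanding the fourth power and summing over linear functionals gives
\[
\Omega_F(Q)=\EE_{v,s,t}\,f(v)f(v+s)f(v+t)f(v+s+t)(-1)^{t\cdot Qs},
\]
with $v,s,t$ independent and uniform in $\FF_2^r$. If these vectors are linearly independent, then $(v',s',t')=(Qv,Qs,Qt)$ is uniform subject to the six independent linear conditions
\[
v\cdot v'=s\cdot s'=t\cdot t'=0,\qquad v\cdot s'=s\cdot v',\qquad v\cdot t'=t\cdot v',\qquad s\cdot t'=t\cdot s'.
\]
Its density with respect to the uniform distribution is the sum of the $64$ characters generated by these conditions. Linearly dependent triples have probability at most $7\cdot2^{-r}$, so using the same density formula for all triples changes the expectation by at most $65\cdot7\cdot2^{-r}$.

Fix $(v,v')$ and one of the $64$ characters. After possibly exchanging $(s,s')$ with $(t,t')$, the resulting term has the form
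\[
\EE_{s,s',t,t'}\,f_1(s,s')f_2(t,t')f_3(s+t,s'+t')(-1)^{t\cdot s'},\qquad|f_1|,|f_2|,|f_3|\le1.
\]
Let $\hat f_1(s,z):=\EE_{s'}f_1(s,s')(-1)^{z\cdot s'}$, and define $\hat f_2,\hat f_3$ likewise. The term equals
\[
2^{-2r}\sum_{s,t,z}\hat f_2(t,z)\,\hat f_1(s,z+t)\,\hat f_3(s+t,z).
\]
In the indices $z$, $z+t$ and $z+s+t$, the sum is the trace of a product of three matrices. By Parseval's identity each has Hilbert--Schmidt norm at most $2^{r/2}$, so the term is at most $2^{-r/2}$ in absolute value. Altogether, $\EE_Q\Omega_F(Q)\le64\cdot2^{-r/2}+455\cdot2^{-r}$, which proves \eqref{eq:moment}.

Now take a pair in the unassisted capacity region with $R_B\ge b$. It satisfies \eqref{eq:classical} for a classical $U$ \cite{Gal74}. By \eqref{eq:exinfo}, $y\ge b-\gamma r$. Let
\[
F_u(v,w):=\EE\big[(-1)^{X(v)}\,\big|\,U=u,\ Qv=w\big],
\]
with the value $0$ if $v=0$ or the condition has probability zero. A sign with mean $z$ has entropy at least $1-z^2$ bits. Hence \eqref{eq:exinfo} and the first bound in \eqref{eq:shearer} give, with $v$ uniform and nonzero,
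\begin{equation}\label{eq:corr}
R_C/\gamma\le2\gamma+1-\EE_vH(X(v)|Qv,U)\le2\gamma+\EE\big[F_U(v,Qv)(-1)^{X(v)}\big].
\end{equation}

Let $\mathcal B_u:=\{Q:\Omega_{F_u}(Q)>2^{-r/4}\}$. By \eqref{eq:moment} and Markov's inequality, $|\mathcal B_u|\le2^{b+10-r/4}$. Put $p:=\Pr[Q\in\mathcal B_U]$. Conditioning on whether this event occurs gives $y\le1+b-p\,(r/4-10)$. For $r>40$ it follows that $p\le(\gamma r+1)/(r/4-10)$.

When $Q\notin\mathcal B_u$, each average in the definition of $\Omega_{F_u}(Q)$ is at most $2^{-r/16}$ in absolute value. Thus \eqref{eq:corr} yields
\[
\frac{R_C}\gamma\le2\gamma+\frac{2^r}{2^r-1}\Big(\frac{\gamma r+1}{r/4-10}+2^{-r/16}\Big).
\]
The right side tends to $6\gamma$ as $r\to\infty$, so $R_C\le7\gamma^2$ for all large $r$. \qed

\end{document}
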